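\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}[section]
\newenvironment{NewProof}{{\noindent\it Proof.}}{\hfill$\blacksquare$\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{^{\mathsf{T}}}
\allowdisplaybreaks

\begin{document}
\title{Distributed Broadcast over Any Finite Field with Constant Overhead for Hypergraphs of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed broadcast, users who each store some of $W$ data segments exchange coded messages over one noiseless channel until everyone knows every segment. Cao, Shao, Yang and Dobre proved that the min-cut bound is attained over the reals when the storage hypergraph is a quasi-tree. For general hypergraphs and large fields, the optimum is known to be $W-K$, where $K$ is the integer weak partition connectivity. We bound the loss over a fixed field $\F_q$ when each segment is stored by at most $r$ users. For every such hypergraph and every $q$, a scalar linear code with at most $W-K+10r^2\log_q r$ broadcasts can be found in expected polynomial time. Thus, for bounded $r$, XORs of whole segments come within a constant of the optimum, whatever the numbers of users and segments. The overhead is zero if $q\ge r-1$, and this threshold is sharp. In the worst case it is at least $\frac12\log_q r-2$. On a class of hypergraphs containing all quasi-trees and hypertrees, it is at most $2\lceil\log_q r\rceil+4$.
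\end{abstract}

\section{Introduction}
Storage and sensor networks often keep a few copies of each piece of data, spread over very many nodes. When all nodes need all the data and share a broadcast channel, coding reduces the number of transmissions. The simplest codes only XOR whole segments, so it is natural to ask how much of the coding gain they retain.

Cao, Shao, Yang and Dobre \cite{Cao} call this task distributed broadcast and describe the storage by a hypergraph $\cH$. They show that $W$ segments require at least $W-\Delta_\cH$ broadcasts, where $\Delta_\cH$ is the min-cut capacity. Their main theorem states that a real Vandermonde code, DBQT, attains this bound when $\cH$ is a quasi-tree.

The same task is known as cooperative data exchange \cite{CDE}, and over large fields it is solved for all hypergraphs. Optimal codes can be found in polynomial time \cite{Sprintson,CW,Milo,LG}. The optimum is given by a partition formula \cite{ChanZheng,Ding}, which here reads $W-K_\cH$, with $K_\cH$ the weak partition connectivity. These constructions use fields that grow with the number of users or segments. For example, \cite{CW} assumes at least twice as many field elements as users.

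Less is known over a fixed field. If each segment is stored by at most $r=2$ users, spanning tree packing gives optimal binary codes \cite{NN}. For larger $r$, packing connected subhypergraphs \cite{FKKriesell} gives binary codes with $W-\lfloor K_\cH/(r-1)\rfloor$ broadcasts, an overhead proportional to $K_\cH$. Mukherjee, Chatterjee and Sethi \cite{MCS} recently gave binary schemes of optimal rate, at suitable blocklengths, for complete uniform hypergraphs and some classes of $3$-uniform ones. We know of no earlier bound on the overhead that depends on $r$ alone.

For hypergraphs in which each segment is stored by at most $r$ users, this paper makes three contributions.
\begin{itemize}[leftmargin=0.45cm]
\item Over every finite field $\F_q$, we construct a scalar linear code with at most $W-K_\cH+10r^2\log_q r$ broadcasts. Over every field with at least $r-1$ elements, the construction uses exactly $W-K_\cH$ broadcasts (Theorem~\ref{thm:main}). The real quasi-tree case is the optimality result of \cite{Cao}.
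\item On sequential hypergraphs, which include quasi-trees and hypertrees, we show that $W-\Delta_\cH+2\lceil\log_q r\rceil+4$ broadcasts suffice over every $\F_q$ (Theorem~\ref{thm:seq}).
\item Using standard examples, we show that the threshold $r-1$ cannot be lowered and that an overhead of $\frac12\log_q r-2$ can be necessary, even on hypertrees (Theorem~\ref{thm:sharp}).
\end{itemize}

The proof starts from a rank theorem for generic codes \cite{AGL,BGM} and replaces indeterminates by field elements one at a time, as in matrix completion \cite{HKM}. Over a small field, such a replacement can get stuck. The main new step (Lemmas~\ref{lem:frob} and~\ref{lem:phase}) shows that it never does if about $r^2\log_q r$ auxiliary generic equations are imposed at every user. We then remove these equations in stages, using layers of edges set aside by the iterative refinement method of Linhares, Olver, Swamy and Zenklusen \cite{LOSZ}.

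{\it Notations:} Vectors are bold and are columns. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The field obtained by adjoining the entries of a matrix $\bm\Pi$ of indeterminates to $\F$ is $\F(\bm\Pi)$.

\section{Problem Formulation}
We use the model of \cite{Cao}, with the reals replaced by an arbitrary field $\F$. We write $q=|\F|$, which may be infinite.

\textbf{Data segments}: The data consists of $W$ arbitrary vectors in $\F^L$.

\textbf{Users}: The set of users is $\cV=[V]$, with $V\ge2$. Each segment is stored by at least one user, and the storage pattern is known to all.

\textbf{Broadcasts}: In each slot, one user sends an $\F$-linear combination of its stored segments and earlier broadcasts, and everyone receives it. The coefficients are scalars that do not depend on the data, so segments are never split. Each message therefore has a coefficient vector in $\F^W$.

A code succeeds if, for every user, the coefficient vectors of its stored segments and of the broadcasts span $\F^W$. We seek a successful code with as few broadcasts as possible.

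\section{A Hypergraph Formulation}
This section sets up the connectivity notions that we need and recalls the lower bound against which the overhead is measured.

\subsection{Storage hypergraph}
The hypergraph $\cH=(\cV,\cE)$ has one edge for each segment, namely the set of users who store it. Thus $|\cE|=W$, and an edge of weight $w$ in \cite{Cao} becomes $w$ parallel copies. The edges containing $v$ form the set $\cH[v]$. The \emph{rank} is the largest size of an edge, and $r\ge2$ always denotes an upper bound on it. The least number of broadcasts over $\F$ is $T^*_\cH(\F)$.

\subsection{Definitions}
\subsubsection{Cuts and partitions}
The min-cut capacity $\Delta_\cH$ is the least number of edges meeting both sides of a bipartition of $\cV$. For a partition $\cP$ and an edge $e$, let $\kappa_\cP(e)=(j-1)^+$, where $j$ is the number of parts that $e$ meets.

\begin{defi}[\cite{FKKiraly}]
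A hypergraph with edge weights $x_e\ge0$ is \emph{$\alpha$-weakly partition connected}, or \emph{$\alpha$-WPC}, if every partition $\cP$ of its vertices satisfies
\begin{equation}\label{eq:wpc}
\Gamma(\cP)\triangleq\sum_e x_e\,\kappa_\cP(e)\ \ge\ \alpha\,(|\cP|-1).
\end{equation}
A partition giving equality is \emph{tight}. Weights are $1$ unless specified, and $K_\cH$ is the largest integer $K$ for which $\cH$ is $K$-WPC.
\end{defi}

Partitions into two parts show that $K_\cH\le\Delta_\cH$.

\subsubsection{Quotients and traces}
The \emph{quotient} by $\cP$ has the parts as vertices, and each edge is replaced by the set of parts it meets. The \emph{trace} on $\cB\in\cP$ has vertex set $\cB$ and edges $e\cap\cB$. Weights are inherited, and
\begin{equation}\label{eq:size}
(|e|-1)^+=\kappa_\cP(e)+\sum_{\cB\in\cP}(|e\cap\cB|-1)^+ .
\end{equation}

\subsubsection{Quasi-trees, hypertrees and sequential hypergraphs}
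A connected hypergraph is a \emph{quasi-tree} if deleting all copies of any one edge disconnects it \cite{Cao}. A hypergraph is a \emph{hypertree} if there is a tree on $\cV$ in which every edge induces a subtree. We call $\cH$ \emph{sequential} if the users can be ordered so that each user after the first lies in at least $\Delta_\cH$ edges containing an earlier user.

\begin{lem}\label{lem:seq}
Quasi-trees and hypertrees are sequential, and every sequential hypergraph has $K_\cH=\Delta_\cH$.
\end{lem}

\begin{NewProof}
In a quasi-tree, the copies of any edge form a cut, so there are at least $\Delta_\cH$ of them. Any breadth-first order therefore works. In a hypertree, root the tree and list parents before children. The edges containing both $v$ and its parent are exactly those leaving the subtree of $v$, so there are at least $\Delta_\cH$ of them.

Now let $\cH$ be sequential, and order the parts of $\cP$ by their earliest users. Each part after the first is met by at least $\Delta_\cH$ edges that also meet an earlier part. An edge $e$ is counted in this way by at most $\kappa_\cP(e)$ parts. Hence $\Gamma(\cP)\ge\Delta_\cH(|\cP|-1)$.
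\end{NewProof}

\subsection{An example}
Take four users and $w$ copies of each of the four triples. Then $W=4w$ and $\Delta_\cH=3w$, while the partition into singletons determines $K_\cH=\lfloor 8w/3\rfloor$. The min-cut bound is $w$. Since the rank is $3$, Theorem~\ref{thm:main} shows that the true optimum is $\lceil4w/3\rceil$ over every field, including $\F_2$.

\subsection{The partition bound}
The following bound is known \cite{ChanZheng,Ding}. We include its short proof.

\begin{thm}\label{thm:lower}
Over every field, $T^*_\cH(\F)\ge W-K_\cH$.
\end{thm}

\begin{NewProof}
Take a successful code with $T$ broadcasts and a partition $\cP$. Suppose that $W_\cB$ edges meet the part $\cB$ and that its users make $T_\cB$ broadcasts. The coefficient vectors known jointly to $\cB$ initially span dimension $W_\cB$. Only broadcasts from outside $\cB$ can increase this dimension, so $T-T_\cB\ge W-W_\cB$. Summing over the parts and using $\sum_\cB W_\cB=W+\Gamma(\cP)$ gives $\Gamma(\cP)\ge(W-T)(|\cP|-1)$. Thus $W-T\le K_\cH$.
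\end{NewProof}

\section{Distributed Broadcast over Small Fields}
Algorithm~\ref{alg} outlines our construction, which we call distributed broadcast over small fields (DBSF). It attaches a vector in $\F^k$ to every edge and derives $W-k$ broadcasts from these vectors (Section~\ref{sec:code}). The edges are first divided into layers of decreasing rank (Section~\ref{sec:layers}), and the layers are then labeled in turn (Section~\ref{sec:label}).

\begin{algorithm}[t]
\caption{Distributed broadcast over small fields (DBSF)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\cH$ of rank at most $r$, and a field $\F$ of size $q$
\State Compute $K_\cH$; if it is $0$, send all segments uncoded and stop
\If{$q\ge r-1$}
\State Set $\ell=0$, $\cG_0=\cH$, $a_0=0$, $k=K_\cH$
\ElsIf{$K_\cH\le10(r-1)^2\lfloor\log_q(r-1)\rfloor$}
\State Send all segments uncoded and stop
\Else
\State Obtain $k$, $a_i$ and $\cG_0,\dots,\cG_\ell$ as in Section~\ref{sec:layers}
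\EndIf
\For{$i=0,\dots,\ell$}
\State Label the edges of $\cG_i$ by Lemma~\ref{lem:phase} with $a=a_i$
\EndFor
\State Send the $W-k$ messages given by Lemma~\ref{lem:code}
\end{algorithmic}
\end{algorithm}

\subsection{Coded broadcast from rigid labelings}\label{sec:code}
\begin{defi}
A \emph{labeling} of dimension $k$ assigns a vector $\bm g_e\in\F^k$ to each edge. The \emph{equations of $e$}, in unknowns $\bm c_v\in\F^k$ for $v\in\cV$, are
\begin{equation}\label{eq:edge}
\bm g_e\tr(\bm c_u-\bm c_v)=0,\qquad u,v\in e.
\end{equation}
The labeling is \emph{rigid} if the equations of all the edges together force $\bm c_1=\dots=\bm c_V$.
\end{defi}

\begin{lem}\label{lem:code}
If $\cH$ has a rigid labeling of dimension $k$ over $\F$, then $T^*_\cH(\F)\le W-k$. Each broadcast can be taken to involve only segments stored by its sender.
\end{lem}

\begin{NewProof}
The labels on $\cH[v]$ span $\F^k$. Otherwise a nonzero $\bm c_v$ orthogonal to them, with all other $\bm c_u=\bm0$, would violate rigidity. Hence
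$$\mathcal C=\{(\bm g_e\tr\bm z)_{e\in\cE}:\bm z\in\F^k\}$$
has dimension $k$, and no nonzero word of $\mathcal C$ vanishes on any $\cH[v]$.

Let $\mathcal Z_v$ consist of the vectors of $\mathcal C^\perp$ supported on $\cH[v]$. Suppose that $\bm y$ is orthogonal to every $\mathcal Z_v$. Then for each $v$ there is a $\bm c_v$ with $y_e=\bm g_e\tr\bm c_v$ for all $e\in\cH[v]$. These vectors satisfy \eqref{eq:edge}, so they are equal and $\bm y\in\mathcal C$. It follows that $\sum_v\mathcal Z_v=\mathcal C^\perp$.

Choose a basis of $\mathcal C^\perp$ from $\bigcup_v\mathcal Z_v$. Each of its $W-k$ members is the coefficient vector of a message that some user can send. A vector orthogonal to these and to the unit vectors of $\cH[v]$ is a word of $\mathcal C$ vanishing on $\cH[v]$, and so is zero. Thus every user decodes.
\end{NewProof}

For a quasi-tree, label the $j$-th copy of each edge by the $j$-th unit vector for $j\le\Delta_\cH$, and label the other copies by zero. Connectivity makes this labeling rigid, so quasi-trees attain $W-\Delta_\cH$ over every field. For general hypergraphs we use the following result.

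\begin{lem}[{\cite[Theorem 2.11]{AGL}, after \cite{BGM}}]\label{lem:generic}
Let $b\ge1$ be an integer and let $\cG$ be a $b$-WPC hypergraph with at least two vertices. With one indeterminate $X_e$ per edge, the labeling $\bm h_e=(1,X_e,\dots,X_e^{b-1})\tr$ is rigid over $\F((X_e)_e)$.
\end{lem}

In \cite{AGL} this is stated for finite fields, as the full column rank of the reduced intersection matrix. That is the matrix of \eqref{eq:edge} with one $\bm c_v$ set to zero. Its minors have integer coefficients, so the case of prime fields implies the statement for all fields.

\subsection{Layers of decreasing rank}\label{sec:layers}
We first record how connectivity behaves under quotients and traces.

\begin{lem}\label{lem:glue}
Let $\cP$ be a partition of the vertices of a weighted hypergraph $\cG$.
\begin{enumerate}[label=(\roman*)]
\item If $\cG$ is $\alpha$-WPC and $\cP$ is tight, then the quotient by $\cP$ and the traces on its parts are $\alpha$-WPC.
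\item If the quotient and all these traces are $\alpha$-WPC, then so is $\cG$.
\end{enumerate}
\end{lem}

\begin{NewProof}
Write $\Gamma_\cB$ for the function $\Gamma$ of the trace on $\cB$.

(i) Partitions of the quotient are partitions of $\cG$. Refining a part $\cB$ by a partition $\mathcal Q$ increases $\Gamma(\cP)$ by $\Gamma_\cB(\mathcal Q)$ and $|\cP|$ by $|\mathcal Q|-1$. Since $\cP$ is tight, $\Gamma_\cB(\mathcal Q)\ge\alpha(|\mathcal Q|-1)$.

(ii) Take any partition $\mathcal Q$ of $\cG$, and merge the $j$ parts that meet some $\cB\in\cP$. An edge meeting $i$ of these parts loses $(i-1)^+$ from $\kappa_{\mathcal Q}$, so $\Gamma$ drops by at least $\Gamma_\cB(\mathcal Q|_\cB)\ge\alpha(j-1)$. Hence $\Gamma(\mathcal Q)-\alpha(|\mathcal Q|-1)$ does not increase. After doing this for every $\cB$, we have a partition of the quotient, for which this quantity is nonnegative.
\end{NewProof}

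The next lemma adapts the iterative refinement of \cite{LOSZ}, with the counting argument of Beck and Fiala \cite{BF}. Consider finitely many \emph{options}, divided into groups. Each option belongs to a layer $i$ and is a subset of $\cV$ with at most $m_i+1$ vertices, where $m_i\ge1$.

\begin{lem}\label{lem:round}
Suppose that nonnegative weights $x_o$ sum to $1$ on every group and make the options of each layer $i$ an $\alpha_i$-WPC hypergraph on $\cV$. Then one option can be selected from each group so that, for every $i$, the selected options of layer $i$ are $(\alpha_i-2m_i)$-WPC.
\end{lem}

\begin{NewProof}
For each layer we maintain a list of \emph{pieces}, initially just the hypergraph of its options. \emph{Splitting} a piece along a partition replaces it by the quotient and the traces, with one-vertex pieces discarded. An option is \emph{active} in a piece if its edge there has at least two vertices. By \eqref{eq:size}, an option of layer $i$ is always active in at most $m_i$ pieces.

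Pieces are either live or retired, and all start live. Consider the polytope of nonnegative weights that sum to $1$ on each group, agree with all values frozen so far, and make each live piece of layer $i$ $\alpha_i$-WPC. Take a vertex of this polytope and freeze its integral coordinates. If some coordinate is fractional, apply one of the following rules and repeat.
\begin{enumerate}
\item If a live piece of layer $i$ has at most $2m_i$ fractional active options, retire it.
\item Otherwise, split a live piece along a tight partition that is neither the one-part partition nor the partition into singletons. The new pieces are live.
\end{enumerate}
The current point remains feasible, by Lemma~\ref{lem:glue}(i).

We claim that one of the rules applies. Suppose not, and let $n\ge1$ coordinates be fractional. A group containing a fractional option contains at least two, so there are at most $n/2$ such groups. Each live piece of layer $i$ has more than $2m_i$ fractional active options, and each of these is active in at most $m_i$ pieces. Hence there are fewer than $n/2$ live pieces. Each contributes at most one nontrivial tight constraint, that of its singleton partition. So fewer than $n$ tight constraints involve the $n$ fractional coordinates, which is impossible at a vertex.

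Within a layer, the sum over the pieces of the number of vertices minus one is always $V-1$. Every split increases the number of pieces, so there are fewer than $V$ splits and fewer than $V$ retirements per layer. The process therefore ends with integral weights.

After a piece of layer $i$ retires, at most $2m_i$ of its active weights change, each by at most $1$. Since $\kappa_\cP\le|\cP|-1$, it ends up $(\alpha_i-2m_i)$-WPC. The same holds for live pieces, and Lemma~\ref{lem:glue}(ii) lets us undo the splits.
\end{NewProof}

We now fix the parameters. Suppose that $m\triangleq r-1>q$, and put
\begin{gather*}
\tau=\lfloor\log_q m\rfloor\ge1,\quad \ell=\lceil\log_2m\rceil,\quad m_i=\lceil m/2^i\rceil,\\
a_i=\tau m_i^2\ \ (0\le i<\ell),\qquad a_\ell=0,\\
\gamma=\sum_{i=0}^{\ell}2^i(a_i+2m_i),\qquad k=K_\cH-\gamma .
\end{gather*}
Then $m_\ell=1$, $\ell+1\le m$, and $2^im_i\le2m$ for $0\le i\le\ell$. Consequently
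\begin{equation}\label{eq:gamma}
\gamma\le\tau\Bigl(m^2+\sum_{i\ge1}\frac{4m^2}{2^i}\Bigr)+4m(\ell+1)\le9\tau m^2 .
\end{equation}
Set $b_0=k-a_0$ and $b_i=a_{i-1}-a_i$ for $1\le i\le\ell$. If $K_\cH>10\tau m^2$, all the $b_i$ are positive integers.

\begin{lem}\label{lem:layers}
Suppose that $m>q$ and $K_\cH>10\tau m^2$. Each edge of $\cH$ can be replaced by a subset of itself and assigned to one of the layers $\cG_0,\dots,\cG_\ell$, so that $\cG_i$ has rank at most $m_i+1$ and is $b_i$-WPC on $\cV$.
\end{lem}

\begin{NewProof}
For each edge $e$, fix $v_e\in e$. For each $i$, divide $e\setminus\{v_e\}$ into $2^i$ possibly empty blocks of size at most $m_i$. Each block together with $v_e$ is an option of layer $i$, with weight $(b_i+2m_i)/K_\cH$. The options arising from $e$ form a group. Their weights sum to $1$, because
$$\sum_{i=0}^\ell2^i(b_i+2m_i)=k+\sum_{i=0}^{\ell}2^i(a_i+2m_i)=K_\cH .$$

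Given a partition $\cP$, every part that meets $e$ and avoids $v_e$ meets one of the $2^i$ blocks. So the values of $\kappa_\cP$ on the layer-$i$ options of $e$ sum to at least $\kappa_\cP(e)$. Layer $i$ is therefore $(b_i+2m_i)$-WPC with these weights, and Lemma~\ref{lem:round} applies.
\end{NewProof}

\subsection{Labeling a layer}\label{sec:label}
A nonzero polynomial of degree greater than $q$ can vanish on all of $\F_q^k$. The next lemma rules this out when the polynomial depends on a few linear forms from the kernel of a generic matrix.

\begin{lem}\label{lem:frob}
Let $\mathbb K$ be a field containing $\F_q$, let $\bm\Pi$ be an $a\times k$ matrix of indeterminates over $\mathbb K$, and put $\LL=\mathbb K(\bm\Pi)$. Let $\bm u_1,\dots,\bm u_n\in\LL^k$ be linearly independent, with $\bm\Pi\bm u_j=\bm0$ for all $j$. Let $\theta\ge0$ be an integer with $n\theta\le a$. If $P\in\LL[x_1,\dots,x_n]$ is nonzero of degree $d<q^{\theta+1}$ and $\bm g$ is uniform in $\F_q^k$, then
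$$\Pr\bigl[P(\bm g\tr\bm u_1,\dots,\bm g\tr\bm u_n)=0\bigr]\le d/q^{\theta+1}.$$
\end{lem}

\begin{NewProof}
Write $\bm u^{[t]}$ for the entrywise $q^t$-th power of $\bm u$. For $\bm g\in\F_q^k$ we have
\begin{equation}\label{eq:twist}
(\bm g\tr\bm u)^{q^t}=\bm g\tr\bm u^{[t]}.
\end{equation}

\emph{Step 1: the vectors $\bm u_j^{[t]}$ with $j\in[n]$ and $0\le t\le\theta$ are linearly independent.} We use induction. Let $1\le h\le\theta$, and assume that those with $0\le t<h$ are independent. Raising a nonzero minor to the $q$-th power shows that those with $1\le t\le h$ are independent. Let $\mathcal Y$ be the span of the latter, so that $\dim\mathcal Y=nh\le a$. Since the $\bm u_j$ lie in $\ker\bm\Pi$, it suffices to show that $\mathcal Y\cap\ker\bm\Pi=\{\bm0\}$.

Every derivation of $\LL$ vanishes on $q$-th powers. Hence $\mathcal Y$ is closed under entrywise application of each $\partial/\partial\Pi_{il}$. Suppose that $\bm y\in\mathcal Y$ satisfies $\bm\Pi\bm y=\bm0$ and $y_l\ne0$. Differentiating gives
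$$\bm\Pi\,\frac{\partial\bm y}{\partial\Pi_{il}}=-y_l\,\bm\epsilon_i,\qquad i\in[a],$$
where $\bm\epsilon_i$ is the $i$-th unit vector. Thus $\bm\Pi$ maps $\mathcal Y$ onto $\LL^a$ with a nonzero kernel. This gives $\dim\mathcal Y\ge a+1$, a contradiction.

\emph{Step 2: counting zeros.} We use the footprint method \cite{GH}. List all the $\bm u_j^{[t]}$, $t\ge0$, by increasing $t$ and then by increasing $j$. Let $t_j$ be the least $t$ for which $\bm u_j^{[t]}$ lies in the span of its predecessors. Step 1 gives $t_j\ge\theta+1$, and the vectors $\bm u_j^{[t]}$ with $t<t_j$ are independent.

Let $\Lambda$ be the image of the $\F_q$-linear map $\bm g\mapsto(\bm g\tr\bm u_j)_{j\in[n]}$. By \eqref{eq:twist}, its kernel is orthogonal to every $\bm u_j^{[t]}$. Vectors over $\F_q$ that are independent over $\F_q$ remain independent over $\LL$, so the kernel has dimension at most $k-\sum_jt_j$. Hence $|\Lambda|\ge N\triangleq\prod_jq^{t_j}$.

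Order monomials by degree and then lexicographically, with $x_1<\dots<x_n$. By \eqref{eq:twist}, the relation defining $t_j$ gives a polynomial $R_j$ that vanishes on $\Lambda$ and has leading monomial $x_j^{q^{t_j}}$. Let $\prod_jx_j^{d_j}$ be the leading monomial of $P$, and let $Z$ be the set of zeros of $P$ in $\Lambda$.

Every function $Z\to\LL$ is given by a polynomial. After division by $R_1,\dots,R_n$ and $P$, it is a combination of monomials divisible by none of their leading monomials. Counting these monomials gives
$$|Z|\le N-\prod_j(q^{t_j}-d_j)\le N\sum_j\frac{d_j}{q^{t_j}}\le\frac{Nd}{q^{\theta+1}}.$$
The image of $\bm g$ is uniform on $\Lambda$, so the claim follows.
\end{NewProof}

Let $\mathcal X$ be the space of tuples $(\bm c_v)_{v\in\cV}$ of vectors in $\F^k$ with $\bm c_1=\bm0$.

\begin{defi}
Let $\bm\Pi$ be an $a\times k$ matrix of indeterminates. A subspace $\mathcal N\subseteq\mathcal X$ is \emph{$a$-thin} if its defining linear equations, together with $\bm\Pi\bm c_v=\bm0$ for all $v\in\cV$, have only the zero solution over $\F(\bm\Pi)$.
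\end{defi}

The space $\mathcal X$ is $k$-thin, and only the zero space is $0$-thin.

\begin{lem}\label{lem:phase}
Let $a\ge0$ and $b,\mu\ge1$ be integers. Let $\mathcal N\subseteq\mathcal X$ be $(a+b)$-thin, and let $\cG$ be a $b$-WPC hypergraph on $\cV$ of rank at most $\mu+1$. Suppose that $q\ge\mu$, or that $q$ is finite and $a\ge\mu^2\lfloor\log_q\mu\rfloor$. Then the edges of $\cG$ have labels in $\F^k$ whose equations cut out an $a$-thin subspace of $\mathcal N$.
\end{lem}

\begin{NewProof}
Give each edge $e$ of $\cG$ a label $\bm Y_e$ consisting of $k$ new indeterminates, and let $\bm\Pi$ be $a\times k$. Consider the system formed by the equations of $\mathcal N$, the equations $\bm\Pi\bm c_v=\bm0$, and the equations of the edges of $\cG$.

This system has only the zero solution. To see this, take a further $b\times k$ matrix $\bm\Pi'$ of indeterminates and substitute $\bm Y_e=(\bm\Pi')\tr\bm h_e$, with $\bm h_e$ as in Lemma~\ref{lem:generic}. The edge equations then force $\bm\Pi'\bm c_v=\bm\Pi'\bm c_1=\bm0$ for all $v$. Since $\mathcal N$ is $(a+b)$-thin, every $\bm c_v$ is zero. Substitution cannot increase rank, so the original system has full column rank.

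We now replace the $\bm Y_e$ by vectors in $\F^k$ one at a time, preserving full column rank. When all have been replaced, the lemma is proved.

Let $e$ be the next edge. Let $\mathbb K$ be generated over $\F$ by the indeterminate labels that remain on other edges, and put $\LL=\mathbb K(\bm\Pi)$. Omit the equations of $e$, and let $\bm c^{1},\dots,\bm c^{d}$ be a basis over $\LL$ of the solutions of the remaining system. If $d=0$, any label works.

Otherwise, fix $v_0\in e$. The equations of $e$ amount to $|e|-1\le\mu$ comparisons with $v_0$, and they restore full rank. Hence $d\le\mu$, and there are $v_1,\dots,v_d\in e$ such that
$$D(\bm Y_e)=\det\Bigl[\bm Y_e\tr\bigl(\bm c^{j}_{v_i}-\bm c^{j}_{v_0}\bigr)\Bigr]_{i,j\in[d]}$$
is a nonzero polynomial over $\LL$. It is homogeneous of degree $d$. Any $\bm g\in\F^k$ with $D(\bm g)\ne0$ is a valid label for $e$.

Suppose first that $q\ge\mu$. If $D$ has degree less than $q$ in each variable, it cannot vanish on all of $\F^k$. Otherwise $d=q$, and $D$ contains the $q$-th power of some variable as a monomial. It is then nonzero at the corresponding unit vector.

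In the remaining case, observe that the $d^2$ vectors $\bm c^{j}_{v_i}-\bm c^{j}_{v_0}$ lie in $\ker\bm\Pi$. Let $\bm u_1,\dots,\bm u_n$ be a basis of their span, so that $n\le\mu^2$. Then $D(\bm Y_e)=P(\bm Y_e\tr\bm u_1,\dots,\bm Y_e\tr\bm u_n)$ for a nonzero polynomial $P$ of degree $d$. With $\theta=\lfloor\log_q\mu\rfloor$, we have $n\theta\le a$ and $d<q^{\theta+1}$. Lemma~\ref{lem:frob} provides $\bm g\in\F_q^k$ with $D(\bm g)\ne0$.
\end{NewProof}

\begin{thm}\label{thm:main}
Let $\cH$ have rank at most $r$, and let $\F$ have $q$ elements.
\begin{enumerate}[label=(\alph*)]
\item If $q\ge r-1$, and in particular if $\F$ is infinite, then
$$T^*_\cH(\F)=W-K_\cH.$$
\item For every finite $q$,
$$W-K_\cH\le T^*_\cH(\F)\le W-K_\cH+10r^2\log_q r.$$
\end{enumerate}
DBSF achieves the upper bounds in both parts.
\end{thm}

\begin{NewProof}
The lower bounds are Theorem~\ref{thm:lower}. Sending every segment uncoded takes $W$ broadcasts, so we may assume $K_\cH\ge1$.

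(a) Apply Lemma~\ref{lem:phase} with $\mathcal N=\mathcal X$, $\cG=\cH$, $a=0$, $b=k=K_\cH$ and $\mu=r-1$. The labeling obtained is rigid, and Lemma~\ref{lem:code} gives the code.

(b) By (a), we may assume $m=r-1>q$. If $K_\cH\le10\tau m^2$, uncoded transmission meets the bound. Otherwise take the layers of Lemma~\ref{lem:layers}.

The space $\mathcal X$ is $(a_0+b_0)$-thin, and $a_{i-1}=a_i+b_i$ for $i\ge1$. Moreover, $a_i\ge m_i^2\lfloor\log_qm_i\rfloor$ for every $i$, including $i=\ell$, where $m_\ell=1$. We may therefore apply Lemma~\ref{lem:phase} to $\cG_0,\dots,\cG_\ell$ in turn, with $(a,b,\mu)=(a_i,b_i,m_i)$. After layer $i$, the solutions in $\mathcal X$ of the equations of all labeled edges form an $a_i$-thin space. After layer $\ell$, this space is zero.

Restoring each edge to its original size only adds equations, so $\cH$ has a rigid labeling of dimension $k=K_\cH-\gamma$. Lemma~\ref{lem:code} and \eqref{eq:gamma} give $T^*_\cH(\F)\le W-K_\cH+9\tau m^2$.
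\end{NewProof}

Taking $\F=\mathbb R$ in (a) and using Lemma~\ref{lem:seq} recovers the value $W-\Delta_\cH$ of \cite[Theorem IV.3]{Cao} for quasi-trees.

The theorem also limits the coefficients needed in the real model of \cite{Cao}. A code over a prime field $\F_p$ remains successful over $\mathbb R$ when its coefficients are read as $0,\dots,p-1$, because a minor that is nonzero modulo $p$ is nonzero. So these coefficients attain the real optimum for any prime $p\ge r-1$. Plain sums of stored segments come within $10r^2\log_2r$ of it.

\subsection{Computational complexity of DBSF}
Over a finite field, DBSF can be run in expected time polynomial in $V$, $W$ and $\log q$. We may assume $r\le V$.
\begin{itemize}[leftmargin=0.45cm]
\item \emph{Layers.} There are $O(rW)$ options and $O(V\log r)$ iterations in Lemma~\ref{lem:round}. A partition with at least two parts minimizing $\Gamma(\cP)/(|\cP|-1)$ can be found in polynomial time \cite{Ding}. This gives $K_\cH$ and a separation oracle for \eqref{eq:wpc}, so the required vertices can be computed in polynomial time \cite{GLS}. Running the same routine after merging each pair of vertices of a piece finds a partition for the second rule.
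\item \emph{Labels.} Each label is sampled uniformly until full rank is preserved. If $q\ne\mu$, Lemma~\ref{lem:frob} with $\theta=\lfloor\log_q\mu\rfloor$ gives success probability at least $1/(\mu+1)$. If $q=\mu$, expand the coefficients of $D$ in a basis over $\F_q$. Some component is a nonzero function of degree at most $q$, so the minimum distance of Reed--Muller codes \cite{KLP} gives probability at least $(q-1)/q^2$. Both bounds are at least $1/(2r)$.
\item \emph{Rank tests and encoding.} Full rank is tested by substituting random elements of a sufficiently large extension field for the indeterminates. This test never accepts an invalid label. The broadcasts of Lemma~\ref{lem:code} are then found by Gaussian elimination.
\end{itemize}

\section{Conclusions}
When each segment is stored by at most $r$ users, restricting distributed broadcast to a fixed finite field costs a number of extra broadcasts bounded in terms of $r$ alone. It costs nothing when the field has at least $r-1$ elements. For smaller fields, the general bound improves on uncoded transmission only when $K_\cH$ exceeds roughly $10r^2\log_qr$.

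We have not determined the worst-case overhead. For fixed $q$, it lies between the orders $\log r$ and $r^2\log r$. The appendices prove the lower estimate and show that it gives the correct order for sequential hypergraphs.

\appendices
\section{Logarithmic Overhead on Sequential Hypergraphs}
We use two standard tools. The Beck--Fiala theorem \cite{BF} concerns a family of sets in which each element lies in at most $m$ sets. Given values $x_e\in[0,1]$, it provides a set $\mathcal S$ such that $|\mathcal S\cap\cB|$ is within $m$ of $\sum_{e\in\cB}x_e$ for every $\cB$ in the family.

The Lov\'asz local lemma \cite{AS} concerns events determined by independent random variables. If each event has probability at most $p$ and shares variables with at most $D$ others, and $3p(D+1)\le1$, then with positive probability none occurs.

\begin{thm}\label{thm:seq}
If $\cH$ is sequential and has rank at most $r$, then for every prime power $q$,
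$$T^*_\cH(\F_q)\le W-\Delta_\cH+2\lceil\log_qr\rceil+4 .$$
\end{thm}

\begin{NewProof}
Put $m=r-1$, $h=\lceil\log_qr\rceil$, $t=2h+4$ and $k=\Delta_\cH-t$. We may assume $k\ge1$. For each user $v$ after the first, choose a set $\cB_v$ of exactly $\Delta_\cH$ edges containing $v$ and an earlier user. Each edge lies in at most $m$ of these sets. If the labels on every $\cB_v$ span $\F_q^k$, then induction along the order shows that the labeling is rigid. By Lemma~\ref{lem:code}, it suffices to find such labels.

If $\Delta_\cH\le t+h+2m$, let $\mathcal S=\cE$. Otherwise apply the Beck--Fiala theorem with $x_e=(t+h+m)/\Delta_\cH$. In both cases $1\le|\mathcal S\cap\cB_v|\le t+h+2m$, and $\cB_v\setminus\mathcal S$ is empty or has at most $k-h$ edges.

Label the edges outside $\mathcal S$ greedily, keeping the labels on each $\cB_v\setminus\mathcal S$ independent. This is possible because each step must avoid at most $m$ subspaces of dimension at most $k-h$, and $mq^{k-h}<q^k$.

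Label the edges of $\mathcal S$ independently and uniformly. Let $j=|\cB_v\setminus\mathcal S|$. Fewer than $q^{k-j}$ nonzero vectors are orthogonal to the fixed labels on $\cB_v$. Each is orthogonal to all the random ones with probability $q^{-(\Delta_\cH-j)}$. So the labels on $\cB_v$ fail to span with probability at most $p=q^{-t}\le1/(16r^2)$.

Since $h\le m$, we may take $D+1=m(t+h+2m)\le5r^2$. The local lemma now gives the required labels.
\end{NewProof}

\section{Lower Bounds on the Overhead}
The examples below are the usual coding-theoretic obstructions from network coding and index coding; compare \cite{Lehman,ECS}. We include the proofs in order to express the bounds in terms of the rank.

\begin{thm}\label{thm:sharp}
Let $q$ be a prime power.
\begin{enumerate}[label=(\alph*)]
\item For every $r\ge q+2$, some hypertree of rank $r$ has $T^*_\cH(\F_q)>W-K_\cH$.
\item For every $r\ge5$, some hypertree of rank at most $r$ has $T^*_\cH(\F_q)\ge W-K_\cH+\frac12\log_qr-2$.
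\end{enumerate}
For $L=1$, both bounds also hold for deterministic nonlinear codes that send one symbol of $\F_q$ in each of a fixed number of slots.
\end{thm}

\begin{NewProof}
A linear code works coordinatewise, so we may take $L=1$. Distinct data vectors that agree on the segments of some user must produce distinct transcripts. In both examples one user stores everything. The hypergraph is then a hypertree, and $K_\cH=\Delta_\cH$ is the least number of segments stored by another user.

(a) Let $W=r$, and for each pair of segments add a user storing that pair. The rank is $r$ and $K_\cH=2$. If $W-2$ broadcasts suffice, some transcript is shared by at least $q^2$ data vectors. Any two of these agree in at most one coordinate. So there are exactly $q^2$ of them, and every pair of coordinates takes each value once.

Fix one of these vectors. In each coordinate it agrees with $q-1$ others, and these sets are disjoint for different coordinates. Thus $r(q-1)\le q^2-1$, which contradicts $r\ge q+2$.

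(b) Let $W=\lceil\sqrt r\,\rceil$, and for each pair of segments add a user storing all but that pair. The rank is $1+\binom{W-1}{2}\le r$, and $W-K_\cH=2$. The $W$ unit vectors pairwise agree on the segments of some user, so they need distinct transcripts. A code with $T$ broadcasts therefore has $q^T\ge W\ge\sqrt r$.
\end{NewProof}

\end{document}
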